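# Unique solvability of variable-exponent fractional linear systems: a sharp threshold and an order barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the linear systems obtained by collocating fractional equations with space-dependent exponents. Their $k$th row is the $k$th row of $\sum_i A^{\alpha_{i,k}}$, where $A$ is symmetric positive definite. For exponents in $[\alpha_-,\alpha_+]$, we prove unique solvability whenever $\kappa(A)^{\alpha_+-\alpha_-}<(1+\sqrt2)^8\approx1154$, and this constant is optimal. Below the threshold, an explicit preconditioned iteration converges at a rate independent of the size of the system.

We then consider translation-invariant discrete Laplacians whose symbol is Lipschitz and positive away from the origin. The Toeplitz sections of a finite stencil give solvable systems for all exponents in $(0,1)$ if and only if the off-diagonal coefficients are nonpositive. Every scheme of order higher than two gives singular systems on all sufficiently fine grids, for suitable exponents in a fixed compact subinterval of $(0,1)$. These exponents vary at the scale of the grid.

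**Keywords.** Fractional linear systems, variable exponents, preconditioning, Schur multipliers, nonoscillation, order barrier

## 1 Introduction

For a matrix $A$ and a vector of exponents $\alpha\in\mathbb R^n$, let $A^{[\alpha]}$ be the matrix whose $k$th row is the $k$th row of $A^{\alpha_k}$. The subject of this paper is the problem

$$\text{find } x\in\mathbb R^n \text{ such that } Tx=b,\qquad T:=\sum_{i=1}^N A^{[\alpha_i]}, \tag{1}$$

where i) $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD), and ii) the entries $\alpha_{i,k}$ of the vectors $\alpha_1,\dots,\alpha_N$ lie in an interval $[\alpha_-,\alpha_+]$. When $A$ approximates $-\triangle$, system (1) is the collocation scheme for $\sum_i(-\triangle)^{\alpha_i(\boldsymbol x)}u=f$.

For constant exponents, (1) is the Multi-matrix Fractional Linear System (MFLS) of Antoine and Lorin [1], and $T$ is SPD. Variable exponents are put forward in [1, Section 4.2], with the suggestion of solving one MFLS per node, the exponents being frozen at that node. These frozen problems are always solvable. In (1), however, rows of different powers act on the same unknown, and $T$ is in general neither symmetric nor a function of $A$. We therefore ask: *when does (1) have a unique solution?*

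The matrix $A^{[\alpha]}$ was used by Farquhar et al. [3] in cardiac modelling, with two values of the exponent. For the integral fractional Laplacian of variable order, Hao et al. [8, Theorem 3.2] obtain solvability and stability of a scheme built on the standard second-order symbol. Zhou and Zhang [14] analyse the consistency and fast evaluation of another scheme of order up to two. For a general SPD matrix, the best criterion that we know of follows from a theorem of Nehari [12], recalled below. It gives solvability when $N=1$ and $\kappa(A)^{\alpha_+-\alpha_-}<e^\pi\approx23.1$. We do not know of any earlier example of a singular system of this kind.

We give two answers.

- For general SPD matrices and any $N$, the exact threshold for $\kappa(A)^{\alpha_+-\alpha_-}$ is $(1+\sqrt2)^8=577+408\sqrt2$. Below it, (1) can be solved iteratively, with one MFLS of at most three terms per step (Propositions 1 and 2).
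- For translation-invariant discrete Laplacians satisfying hypothesis (H) of Section 3, solvability on all grids for all exponents in $(0,1)$ limits the order of the scheme to two (Proposition 4 and Corollary 1). In particular, the fourth-order five-point stencil can give a singular system.

The second answer resembles Godunov's barrier [6], but the property required here is only invertibility, rather than monotonicity.

### 1.1 Elementary properties

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\circ$ is the entrywise product. For $c\in\mathbb R$ and $h>0$, we have

$$A^{[\alpha+c]}=A^{[\alpha]}A^c,\qquad (h^{-2}A)^{[\alpha]}=\operatorname{diag}(h^{-2\alpha_k})\,A^{[\alpha]}. \tag{2}$$

Hence neither a shift of the exponents nor the mesh scaling affects the sign of the determinant. If $\alpha$ takes the two values $0$ and $c$, then $\det A^{[\alpha]}$ is a principal minor of $A^c$ and is positive. By (2), a singular $A^{[\alpha]}$ thus needs at least three different exponents.

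The equation $A^{[\alpha]}x=0$ says that, for each $k$, the $k$th component of $y(s)=A^sx$ vanishes at $s=\alpha_k$. Nehari [12] proved that if every component of a nonzero solution of $y'=H(s)y$ vanishes somewhere in an interval, then the integral of $\|H\|$ over that interval is at least $\pi/2$; see also [5]. Taking $H=\log A-cI$, with the best constant $c$, gives the bound $e^\pi$ quoted above.

### 1.2 Organization of the paper

Section 2 treats general SPD matrices: we construct the solver, prove its convergence and show that the constants are optimal. Section 3 contains the order barrier. Some consequences are collected in Section 4, and Section 5 concludes. All the examples are exact computations.

## 2 Derivation and analysis of a solver for general matrices

### 2.1 Preconditioning by a three-term MFLS

Let the spectrum of $A$ lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$, and set

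$$\kappa=\frac{\lambda_+}{\lambda_-},\quad \bar\lambda=\sqrt{\lambda_-\lambda_+},\quad \bar\alpha=\frac{\alpha_-+\alpha_+}2,\quad \delta=\frac{\alpha_+-\alpha_-}2,\quad r=\kappa^{(\alpha_+-\alpha_-)/8}.$$

If $r=1$, then $T$ is SPD. For $1<r\leqslant1+\sqrt2$, define $\omega_*=r-1-r^{-1}-r^{-2}$, $\omega=\max\{0,\omega_*\}$ and

$$\rho=\frac{r^4-1}{r^4+1}\ \text{ if }\omega=0,\qquad \rho=\frac{2r^2}{(1+r)^2}\ \text{ if }\omega>0. \tag{3}$$

We have $\rho\leqslant1$, with equality exactly when $r=1+\sqrt2$. Let

$$\varphi(s)=r^{-2s}+\omega+r^{2s},\qquad Z=2\varphi(1)+\omega\varphi(0),\qquad w(\beta)=Z^{-1}\bar\lambda^{\beta}\,\varphi\Big(\frac{\beta-\bar\alpha}\delta\Big).$$

The preconditioner consists of a diagonal scaling and a constant-exponent MFLS matrix:

$$D=\operatorname{diag}\Big(\sum_{i=1}^Nw(\alpha_{i,k})\Big),\qquad P=p(A)=(A/\bar\lambda)^{\alpha_-}+\omega\,(A/\bar\lambda)^{\bar\alpha}+(A/\bar\lambda)^{\alpha_+}.$$

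**Proposition 1** *Assume that $1<\kappa^{\alpha_+-\alpha_-}<(1+\sqrt2)^8$. Then*

$$\|I-D^{-1}TP^{-1}\|\leqslant\rho<1. \tag{4}$$

*In particular, (1) has a unique solution $x$. If the inner systems are solved exactly, the iterates of Algorithm 1 satisfy $\|P(x_m-x)\|\leqslant\rho^m\|P(x_0-x)\|$.*

> **Algorithm 1** Preconditioned iteration for (1)
>
> 1: Choose $x_0$.
>
> 2: For $m\geqslant0$, solve the MFLS $Py_m=D^{-1}(b-Tx_m)$.
>
> 3: Set $x_{m+1}=x_m+y_m$.

**Proof.** We proceed in three steps. The first two are also valid for $r=1+\sqrt2$.

1\. *Factorization of the error kernel.* Write $\beta=\bar\alpha+\delta s$ and $\lambda=\bar\lambda\kappa^{t/2}$, with $s,t\in[-1,1]$. Since $(\lambda/\bar\lambda)^\delta=r^{2t}$, we have

$$\lambda^\beta=\bar\lambda^\beta(\lambda/\bar\lambda)^{\bar\alpha}r^{2st},\qquad p(\lambda)=(\lambda/\bar\lambda)^{\bar\alpha}\varphi(t).$$

Define $v(s)\in\ell^2(\mathbb N)$ by $v(s)_m=(2\log r)^{m/2}s^m/\sqrt{m!}$, so that $\langle v(s),v(t)\rangle=r^{2st}$. The vector $v_*=v(-1)+\omega v(0)+v(1)$ satisfies $\langle v(s),v_*\rangle=\varphi(s)$ and $\|v_*\|^2=Z$. Setting

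$$z(s)=\frac{\sqrt Z}{\varphi(s)}\,v(s)-\frac{v_*}{\sqrt Z},$$

we obtain

$$\frac{\lambda^\beta}{w(\beta)p(\lambda)}-1=\frac{Zr^{2st}}{\varphi(s)\varphi(t)}-1=\langle z(s),z(t)\rangle. \tag{5}$$

2\. *The bound $\|z(s)\|^2\leqslant\rho$.* By (5), $\|z(s)\|^2=Z/f(s)^2-1$, where $f(s)=r^{-s^2}\varphi(s)$ is even. We claim that $y\mapsto\log f(\sqrt y)$ is concave. With $\tau=2\sqrt y\log r$, its derivative is

$$-\log r+2(\log r)^2\,\frac{2\sinh\tau}{\tau(\omega+2\cosh\tau)}.$$

The ratios of the nonzero Taylor coefficients of $\tau(\omega+2\cosh\tau)$ to those of $2\sinh\tau$ are $1+\omega/2,\,3,\,5,\dots$ They increase, because $\omega\leqslant\sqrt2$. The quotient of these two series therefore increases on $(0,\infty)$, which proves the claim.

The minimum of $f$ on $[-1,1]$ is thus attained at $0$ or $\pm1$. A direct expansion gives

$$r\big(f(0)-f(1)\big)=(r-1)(\omega-\omega_*)\geqslant0,$$

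with equality if $\omega>0$. Hence $\min f=f(1)$ and $Z=(2r+\omega)f(1)$, so that

$$\max_{|s|\leqslant1}\|z(s)\|^2=\frac{2r+\omega}{f(1)}-1=\rho. \tag{6}$$

For the last equality, use $f(1)=(r^2+r^{-2})/r$ if $\omega=0$, and $f(1)=2+\omega=(r+1)^2(r-1)/r^2$ if $\omega>0$.

3\. *Conclusion.* Write $A=U\operatorname{diag}(\lambda_l)U^T$ with $U$ orthogonal. Let $s_{i,k}$ and $t_l$ be the coordinates of $\alpha_{i,k}$ and $\lambda_l$ from Step 1. By (5),

$$(D^{-1}TP^{-1}-I)U=S\circ U,\qquad S_{kl}=\langle\bar z_k,z(t_l)\rangle,\qquad \bar z_k=\sum_{i=1}^N\frac{w(\alpha_{i,k})}{D_{kk}}\,z(s_{i,k}).$$

Each $\bar z_k$ is a convex combination of vectors $z(s)$, so $\|\bar z_k\|^2\leqslant\rho$. We now use Schur's classical estimate for entrywise products [9, Chapter 5]. For unit vectors $\xi,\eta$, the Cauchy–Schwarz inequality gives

$$|\xi^T(S\circ U)\eta|=\Big|\sum_m\sum_{k,l}\xi_k\bar z_{k,m}\,U_{kl}\,z(t_l)_m\eta_l\Big|\leqslant\Big(\sum_k\xi_k^2\|\bar z_k\|^2\Big)^{1/2}\Big(\sum_l\eta_l^2\|z(t_l)\|^2\Big)^{1/2}\leqslant\rho.$$

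This proves (4). Finally, $P(x_{m+1}-x)=(I-D^{-1}TP^{-1})P(x_m-x)$. □

### 2.2 Optimality of the constants

Neither the threshold nor the bound $\rho$ can be improved, already for $n=3$.

**Proposition 2** *Let $N=1$, $\alpha_-<\alpha_+$ and $\alpha=(\alpha_-,\bar\alpha,\alpha_+)$.*

1. *There is an SPD matrix $A\in\mathbb R^{3\times3}$ such that $\kappa(A)^{\alpha_+-\alpha_-}=(1+\sqrt2)^8$ and $A^{[\alpha]}$ is singular.*
2. *Assume that $1<r\leqslant1+\sqrt2$, and let $\tilde w,\tilde p$ be any nowhere vanishing real functions. There is a symmetric matrix $A$ with eigenvalues $\lambda_-,\bar\lambda,\lambda_+$ such that*
$$\big\|I-\operatorname{diag}(\tilde w(\alpha_k))^{-1}A^{[\alpha]}\,\tilde p(A)^{-1}\big\|\geqslant\rho.$$

**Proof.** 1. The matrix

$$B=\frac12\begin{pmatrix}9&3\sqrt2&-1\\3\sqrt2&4&-\sqrt2\\-1&-\sqrt2&1\end{pmatrix} \tag{7}$$

has characteristic polynomial $(\lambda-1)(\lambda^2-6\lambda+1)$, hence eigenvalues $1$ and $(1+\sqrt2)^{\pm2}$. For $u=(1,0,1)^T$, we have

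$$B^{-1}u=(0,\sqrt2,4)^T,\qquad Bu=(4,\sqrt2,0)^T.$$

Thus $B^{[(-1,0,1)]}u=0$. Take $A=B^{1/\delta}$. Then $\kappa(A)^{2\delta}=(1+\sqrt2)^8$, and $A^{[\alpha]}=B^{[(-1,0,1)]}A^{\bar\alpha}$ by (2).

2\. We index the three exponents and the three eigenvalues by $i,j\in\{-1,0,1\}$. By Step 1 of the previous proof,

$$M_{ij}:=\frac{\lambda_j^{\alpha_i}}{\tilde w(\alpha_i)\tilde p(\lambda_j)}=\xi_iG_{ij}\eta_j,\qquad G_{ij}=r^{-(i-j)^2},$$

for some nonzero numbers $\xi_i,\eta_j$. The matrix $G$ is positive semidefinite.

Consider the probability vector $m=(r,\omega,r)/(2r+\omega)$. We have $(Gm)_i=f(i)/(2r+\omega)$. By (6), this equals $E:=1/(1+\rho)$ whenever $m_i>0$. Hence $C=(\sqrt{m_i}\,G_{ij}\sqrt{m_j})$ is positive semidefinite, has trace one, and has the eigenvalue $E$. Since $E\geqslant1/2$, this eigenvalue is the largest one.

Choose unit vectors $u,v$ such that $(u_i\xi_i)_i$ and $(v_j\eta_j)_j$ are positive multiples of $(\sqrt{m_i})_i$. Then

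$$X:=\big(u_i(1-M_{ij})v_j\big)_{ij}=uv^T-cC\quad\text{for some }c>0.$$

Mirsky's inequality [11] bounds the trace norm of a difference from below by the $\ell^1$ distance between the ordered singular values. Therefore

$$\|X\|_{\rm tr}\geqslant|1-cE|+c(1-E)\geqslant\frac{1-E}E=\rho,$$

where the middle expression is smallest at $c=1/E$ because $E\geqslant1/2$. By duality, some orthogonal matrix $U$ satisfies $\sum_{ij}X_{ij}U_{ij}\geqslant\rho$. This means that $u^T(U-M\circ U)v\geqslant\rho$. The matrix $A=U\operatorname{diag}(\lambda_j)U^T$ has the required property. □

Taking equal vectors $\alpha_i$ and appending a diagonal block extends item 1 to every $N$ and every $n\geqslant3$.

### 2.3 Examples

**Example 1.** With $B$ given by (7), the matrix $A=B^4$ and the exponents $(1/4,1/2,3/4)$ give a singular system. This example was found through a link with quantum information. The equation $A^{[\alpha]}x=0$ says that each vector $A^{\alpha_k}x$ is orthogonal to the corresponding member of an orthonormal basis. Such families are called antidistinguishable [10], and (7) is a boundary case of the three-vector criterion of Caves, Fuchs and Schack [2].

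**Example 2.** For exponents in an interval of length $1/4$, Proposition 1 covers condition numbers up to about $1.8\times10^{12}$, against about $2.9\times10^5$ for Nehari's bound. For an interval of length $1/2$ and $\kappa=10^4$, we get $\omega=0$ and $\rho=9/11$, whatever $n$, $N$ and the arrangement of the exponents.

## 3 An order barrier for discrete Laplacians

For a fixed interval of exponents of positive length, mesh refinement eventually takes a discrete Laplacian beyond the threshold. Solvability then depends on the structure of the scheme.

### 3.1 Setting and statement of the results

We begin with the favourable cases. The case $c=0$ below is the standard maximum principle argument. The case $c=1/12$, with $L$ the three-point Laplacian, is the fourth-order stencil $(1,-16,30,-16,1)/12$ with odd reflection at the boundary.

**Proposition 3** *Let $L$ be SPD with nonpositive off-diagonal entries, let $A=L+cL^2$ with $c\geqslant0$, and let $0<\alpha_-\leqslant\alpha_+\leqslant1$. If $c=0$, or if $\alpha_+-\alpha_-\leqslant1/2$, then (1) has a unique solution.*

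**Proof.** For $s\in[\alpha_-,\alpha_+]$, let $f_s(z)=z^s(1+cz)^{s-2\alpha_-}$. For $\operatorname{Im}z>0$, put $\theta=\arg z$ and $\theta'=\arg(1+cz)\in[0,\theta)$, with $\theta'=0$ if $c=0$. Then

$$\arg f_s(z)=s(\theta-\theta')+2(s-\alpha_-)\theta'\in[0,\theta].$$

Thus $f_s$ is positive on $(0,\infty)$ and holomorphic on $\mathbb C\setminus(-\infty,0]$, with nonnegative imaginary part in the upper half-plane. By [13, Theorem 6.2], it is a Bernstein function:

$$f_s(\lambda)=c_0+c_1\lambda+\int_0^\infty(1-e^{-t\lambda})\,\nu(dt),\qquad c_0,c_1\geqslant0,\quad\nu\geqslant0.$$

The matrices $e^{-tL}$ are entrywise nonnegative. Hence $u=L^{-1}\mathbf 1>0$ and $u-e^{-tL}u=\int_0^te^{-t'L}\mathbf 1\,dt'>0$. It follows that $f_s(L)$ has nonpositive off-diagonal entries and that $f_s(L)u>0$.

The $k$th row of $T(I+cL)^{-2\alpha_-}$ is the $k$th row of $\sum_if_{\alpha_{i,k}}(L)$, so this matrix has the same two properties. It becomes strictly diagonally dominant after multiplication on the right by $\operatorname{diag}(u)$, and is therefore invertible. □

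We now consider a general translation-invariant scheme on $\mathbb Z^d$. In view of (2), we take the mesh size equal to one. The scheme is described by its symbol $a$, on which we make the following hypothesis.

**(H)** *The function $a:\mathbb R^d\to\mathbb R$ is even, Lipschitz, $2\pi$-periodic in each variable and positive outside $2\pi\mathbb Z^d$. Moreover, $a(\theta)/|\theta|^2\to1$ as $\theta\to0$.*

The Fourier coefficients $a_m$ of $a$ form the stencil. For $s>0$, we write $\mathcal A^s$ for the Fourier multiplier $a^s$, acting on $\ell^2(\mathbb Z^d)$ or on periodic sequences.

A *realization* of $a$ is a sequence of SPD matrices $A_n$, indexed by finite sets $\Omega_n$ increasing to $\mathbb Z^d$, whose extensions by zero converge strongly to $\mathcal A$ on $\ell^2(\mathbb Z^d)$. The Toeplitz sections $(a_{k-j})_{k,j\in\Omega_n}$ are one example. The definition also allows uniformly bounded SPD boundary closures of a finite stencil, and bounded nonnegative potentials, which are of size $O(h^2)$ after rescaling.

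**Proposition 4** *Let $a$ satisfy (H) and one of the following conditions:*

- *(a) the stencil is finite, and $a_m>0$ for some $m\neq0$;*
- *(b) $a(\theta e_1)>2-2\cos\theta$ for some $\theta\in\mathbb R$.*

*Then there exist $\varepsilon\in(0,1/2)$ and a finitely supported $\beta:\mathbb Z^d\to[0,1-2\varepsilon]$, with at most two nonzero values, both depending only on $a$, such that the following holds. For every realization and all sufficiently large $n$,*

$$\det A_n^{[\varepsilon+\beta]}<0,\qquad\text{and}\qquad \det A_n^{[\varepsilon+t_n\beta]}=0\ \text{ for some }t_n\in(0,1).$$

The proof occupies Subsections 3.2 and 3.3. We first state the barrier.

**Corollary 1** *Let $a$ satisfy (H).*

1. *Let the stencil be finite, and let $A_n$ be its Toeplitz sections. Then $A_n^{[\alpha]}$ is invertible for all $n$ and all $\alpha\in(0,1)^{\Omega_n}$ if and only if $a_m\leqslant0$ for all $m\neq0$.*
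2. *Let the scheme be of order higher than two, that is, $a(\theta)=|\theta|^2+o(|\theta|^4)$. Then every realization has a singular $A_n^{[\alpha]}$ with $\alpha\in[\varepsilon,1-\varepsilon]^{\Omega_n}$ for all large $n$, where $\varepsilon>0$ depends only on $a$.*

**Proof.** Item 1 combines Proposition 3 for $c=0$ with case (a). Item 2 follows from case (b), since $2-2\cos\theta=\theta^2-\theta^4/12+O(\theta^6)$. □

### 3.2 Equilibrium charges in one dimension

Let $d=1$, and introduce the potential kernel

$$g(x)=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos x\theta}{a(\theta)}\,d\theta,\qquad x\in\mathbb Z.$$

If $\nu\neq0$ is real, finitely supported and of zero sum, then

$$\langle\nu,g*\nu\rangle=-\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat\nu(\theta)|^2}{a(\theta)}\,d\theta<0. \tag{8}$$

Let $F\subset\mathbb Z$ be finite and nonempty. There is a unique real vector $\mu_F$, supported in $F$ and of sum one, such that $g*\mu_F$ equals a constant $c_F$ on $F$. Indeed, these conditions form a square linear system for $(\mu_F,c_F)$, whose homogeneous version has only the zero solution by (8). We call $\mu_F$ the *equilibrium charge* of $F$.

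**Lemma 1** *Let $d=1$, and assume (H) together with (a) or (b). Then some $\mu_F$ has a negative entry.*

**Proof.** Suppose that $\mu_F\geqslant0$ for every $F$.

*Case (a).* Here $\mathcal A$ is a finite convolution, which acts on all sequences, and $\mathcal Ag=-\delta_0$. The function $W_F=g*\mu_F-c_F$ vanishes on $F$ and satisfies $\mathcal AW_F=-\mu_F$.

We first show that $W_F\geqslant0$. For $x\notin F$, put $F'=F\cup\{x\}$ and $\nu=\mu_{F'}-\mu_F$. Then

$$\langle\nu,g*\nu\rangle=\langle\nu,W_{F'}-W_F\rangle=-\mu_{F'}(x)W_F(x).$$

If $W_F(x)<0$, this quantity is nonnegative, so $\nu=0$ by (8). Then $W_F=W_{F'}$, which vanishes at $x$, a contradiction.

Let $R$ be the largest index with $a_R\neq0$, and let $1\leqslant m\leqslant R$ satisfy $a_m>0$. Put $J=\{-2R,\dots,2R\}$. The charge $\mu_J=-\mathcal AW_J$ is even, and vanishes for $|x|\leqslant R$. Hence $\mu_J(y)>0$ for some $y\in(R,2R]$. Set

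$$F=J\setminus\{y-R,\,y\},\qquad z=y-R-m.$$

The only point outside $F$ within distance $R$ of $z$ is $y-R$. Therefore

$$0\leqslant\mu_F(z)=-a_mW_F(y-R),$$

which forces $W_F(y-R)=0$. The only points outside $F$ within distance $R$ of $y-R$ are $y-R$ and $y$. Therefore

$$0=(\mathcal AW_F)(y-R)=a_RW_F(y).$$

Thus $W_F$ vanishes on all of $J$, and $\mu_F=\mu_J$ by uniqueness. This contradicts $\mu_F(y)=0<\mu_J(y)$.

*Case (b).* The function $q(\theta)=(2-2\cos\theta)/a(\theta)$ extends to a continuous, even, positive function with $q(0)=1$. Its Fourier coefficients are

$$q_x=g(x+1)-2g(x)+g(x-1).$$

Let $Q=(q_{x-y})_{x,y\geqslant0}$, which is bounded and coercive on $\ell^2(\mathbb N)$. Let $Q_K$ be its section on $F=\{0,\dots,K\}$, with $K\geqslant1$.

Taking second differences of $g*\mu_F$ shows that $q*\mu_F$ vanishes at $1,\dots,K-1$. Since $\mu_F$ is symmetric under $x\mapsto K-x$, we get $Q_K\mu_F=\gamma(e_0+e_K)$ for some $\gamma$. From $0<\mu_F^TQ_K\mu_F=2\gamma\mu_F(0)$, we deduce that $\gamma>0$. Hence $h^K=Q_K^{-1}e_0$ satisfies

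$$h_j^K+h_{K-j}^K=\mu_F(j)/\gamma\geqslant0,\qquad 0\leqslant j\leqslant K.$$

By Céa's lemma, $h^K$ converges in $\ell^2$ to $h=Q^{-1}e_0$. For fixed $j$, it follows that $h^K_{K-j}\to0$, and so $h_j\geqslant0$. Moreover $h_0>0$, since $Q^{-1}$ is positive definite.

We now use Szegő's factorization argument [7]. Put $H(\theta)=\sum_{j\geqslant0}h_je^{\mathrm ij\theta}$. The equation $Qh=e_0$ says that $qH-1$ contains only negative frequencies. The real integrable function $q|H|^2=(qH)\overline H$ thus contains only nonpositive frequencies, and so equals the constant $h_0$.

Consequently, $1/q=|H|^2/h_0$ has nonnegative Fourier coefficients. Its Fejér means are largest at $\theta=0$ and converge uniformly, so $1/q\leqslant1/q(0)=1$. This says that $a(\theta)\leqslant2-2\cos\theta$ for all $\theta$, contrary to (b). □

### 3.3 From a negative charge to a singular system

A row with a very small exponent compares the value at a node with a long-range mean. A row with exponent one applies the stencil. We now construct a positive sequence for which, at each node, one of the two gives a negative result.

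**Lemma 2** *Under the assumptions of Proposition 4, there is a positive periodic sequence $\phi$ on $\mathbb Z^d$, with mean $\bar\phi$, such that*

$$\phi_k<\bar\phi\quad\text{or}\quad(\mathcal A\phi)_k<0,\qquad\text{for every }k\in\mathbb Z^d. \tag{9}$$

**Proof.** Let first $d=1$, and take $F$ from Lemma 1. Consider the map $\nu\mapsto(g*\nu)|_F$ on the vectors supported in $F$ and of zero sum. It is injective by (8). Its image is orthogonal to $\mu_F$, because $\langle\mu_F,g*\nu\rangle=c_F\sum_x\nu_x=0$. By a dimension count, the image is the whole hyperplane $\mu_F^\perp$.

Since $\mu_F$ has entries of both signs, this hyperplane contains a strictly positive vector. We can thus fix $\nu$, supported in $F$ and of zero sum, with $g*\nu>0$ on $F$.

For an integer $M\geqslant2$, define the $M$-periodic kernel

$$g_M(x)=\frac1M\sum_{j=1}^{M-1}\frac{1-\cos(2\pi jx/M)}{a(2\pi j/M)}.$$

It satisfies $\mathcal Ag_M=1/M-\mathbf 1_{M\mathbb Z}$. As a Riemann sum, $g_M(x)$ tends to $g(x)$. Fix $M$ so large that $g_M*\nu>0$ on $F$. Pick $x_0\in F$, and set

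$$\phi=C-g_M*(\nu+\eta\,\delta_{x_0}),\qquad\eta>0.$$

Outside $F+M\mathbb Z$, we have $\mathcal A\phi=-\eta/M<0$. On $F+M\mathbb Z$, the inequality $\phi<\bar\phi$ holds for $\eta=0$, because $g_M*\nu$ has mean zero. It persists for small $\eta>0$. Finally, $\phi$ is positive for large $C$.

For general $d$, we choose $\xi\in\mathbb Z^d$ with $\xi_1=1$. In case (b), we take $\xi=e_1$. In case (a), we take $\xi=(1,l,\dots,l^{d-1})$, with $l$ so large that $m\mapsto\xi\cdot m$ is injective on the support of the stencil. The one-dimensional symbol $\tilde a(\theta)=a(\theta\xi)/|\xi|^2$ satisfies (H), and (b) or (a) respectively.

Let $\tilde\phi$ be the sequence just constructed for $\tilde a$, and put $\phi_k=\tilde\phi_{\xi\cdot k}$. The two sequences have the same mean, since $\xi_1=1$. Also $(\mathcal A\phi)_k=|\xi|^2(\tilde{\mathcal A}\tilde\phi)_{\xi\cdot k}$. Hence (9) holds. □

The next step is to localize $\phi$. Near the edge of the cutoff, the long tail of the fractional kernel provides the required sign.

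**Lemma 3** *Under the assumptions of Proposition 4, there exist $\sigma\in(0,1/4)$, a nonempty finite set $S\subset\mathbb Z^d$ and exponents $s_k\in\{\sigma,1\}$ such that*

$$\det\big((\mathcal A^{s_k})_{kj}\big)_{k,j\in S}<0.$$

**Proof.** Write $\phi_k=\sum_jc_je^{\mathrm i\theta_j\cdot k}$ as a finite sum, with $\theta_0=0$, $c_0=\bar\phi>0$ and $a(\theta_j)>0$ for $j\neq0$. Then $\mathcal A^s\phi\to\phi-\bar\phi$ uniformly as $s\to0^+$. By (9) and periodicity, there are $\sigma\in(0,1/4)$ and $\gamma>0$ such that every $k$ satisfies

$$(\mathcal A^\sigma\phi)_k\leqslant-\gamma\quad\text{or}\quad(\mathcal A\phi)_k\leqslant-\gamma. \tag{10}$$

Take a nonzero, nonnegative $\chi\in C_c^\infty(\mathbb R^d)$, written as $\chi(x)=\int\hat\chi(\zeta)e^{\mathrm i\zeta\cdot x}d\zeta$. The function $\psi=(-\triangle)^\sigma\chi$ is continuous and bounded. Wherever $\chi(x)=0$, we have

$$\psi(x)=-C_{d,\sigma}\int\frac{\chi(y)}{|x-y|^{d+2\sigma}}\,dy<0.$$

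By compactness, after decreasing $\gamma$,

$$\psi(x)\leqslant-\gamma\quad\text{if }x\in\operatorname{supp}\chi\text{ and }\chi(x)\leqslant\gamma. \tag{11}$$

For small $\eta>0$, let $u_k=\phi_k\chi(\eta k)$. Since $a^s$ is periodic, Poisson summation gives

$$(\mathcal A^su)_k=\sum_jc_je^{\mathrm i\theta_j\cdot k}\int a(\theta_j+\eta\zeta)^s\,\hat\chi(\zeta)e^{\mathrm i\eta\zeta\cdot k}\,d\zeta.$$

If $s=1$, or if $s=\sigma$ and $j\neq0$, the Lipschitz hypothesis yields $|a(\theta_j+\eta\zeta)^s-a(\theta_j)^s|\leqslant C\eta|\zeta|$. In the remaining term, $\eta^{-2\sigma}a(\eta\zeta)^\sigma$ tends to $|\zeta|^{2\sigma}$ and is bounded by $C|\zeta|^{2\sigma}$. By dominated convergence, uniformly in $k$ as $\eta\to0$,

$$\begin{aligned}(\mathcal Au)_k&=\chi(\eta k)(\mathcal A\phi)_k+O(\eta),\\(\mathcal A^\sigma u)_k&=\chi(\eta k)(\mathcal A^\sigma\phi)_k+\bar\phi\,\eta^{2\sigma}\psi(\eta k)+o(\eta^{2\sigma}).\end{aligned}$$

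Let $S_0=\{k:u_k>0\}$, which is finite and, for small $\eta$, nonempty. For $k\in S_0$, put $c=\chi(\eta k)$. By (10), one of the following four cases occurs, and we use (11) in the first and the last.

- If $(\mathcal A^\sigma\phi)_k\leqslant-\gamma$ and $c\leqslant\gamma$, then $(\mathcal A^\sigma u)_k\leqslant-\bar\phi\gamma\eta^{2\sigma}+o(\eta^{2\sigma})$.
- If $(\mathcal A^\sigma\phi)_k\leqslant-\gamma$ and $c>\gamma$, then $(\mathcal A^\sigma u)_k\leqslant-\gamma^2+O(\eta^{2\sigma})$.
- If $(\mathcal A\phi)_k\leqslant-\gamma$ and $c>\eta^{1/2}$, then $(\mathcal Au)_k\leqslant-\gamma\eta^{1/2}+O(\eta)$.
- If $(\mathcal A\phi)_k\leqslant-\gamma$ and $c\leqslant\eta^{1/2}$, then $(\mathcal A^\sigma u)_k\leqslant O(\eta^{1/2})-\bar\phi\gamma\eta^{2\sigma}+o(\eta^{2\sigma})$.

Since $2\sigma<1/2$, all four bounds are negative for small $\eta$. Fix such an $\eta$. For each $k\in S_0$, we have found $s_k\in\{\sigma,1\}$ with $(\mathcal A^{s_k}u)_k<0$.

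The matrix $X=((\mathcal A^{s_k})_{kj})_{k,j\in S_0}$ therefore maps the positive vector $u|_{S_0}$ to a negative one. We finish with the sign-reversal argument of Fiedler and Pták [4]. There is a positive diagonal matrix $E$ such that $(X+E)u|_{S_0}=0$. Hence

$$0=\det(X+E)=\sum_{S\subset S_0}\det X_{S,S}\prod_{k\in S_0\setminus S}E_{kk}.$$

The term $S=\emptyset$ is positive, so $\det X_{S,S}<0$ for some nonempty $S$. □

**Proof of Proposition 4.** Take $S$ and $s_k$ from Lemma 3. Set $\beta_k=(1-2\varepsilon)s_k$ on $S$, and $\beta_k=0$ elsewhere. The entries of $\mathcal A^s$ are continuous in $s$, so we can fix $\varepsilon>0$ with

$$\det\big((\mathcal A^{\beta_k})_{kj}\big)_{k,j\in S}<0.$$

The matrices $A_n$ are uniformly bounded and converge strongly. Polynomial approximation of $t\mapsto t^s$ then shows that $A_n^s\to\mathcal A^s$ strongly for each $s>0$. The rows of $A_n^{[\beta]}$ indexed outside $S$ are rows of the identity. Hence, for large $n$,

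$$\det A_n^{[\beta]}=\det\big((A_n^{\beta_k})_{kj}\big)_{k,j\in S}<0.$$

By (2), $\det A_n^{[\varepsilon+t\beta]}=\det A_n^{[t\beta]}\det A_n^\varepsilon$. This continuous function of $t$ is positive at $t=0$ and negative at $t=1$, so it vanishes at some $t_n\in(0,1)$. □

### 3.4 Examples

We write $\ell(\theta)=2-2\cos\theta$.

**Example 3.** The five-point stencil has symbol $a=\ell+\ell^2/12$ and satisfies both (a) and (b). With odd reflection at the boundary, Proposition 3 shows that it is solvable on every grid when the exponents lie in a subinterval of $(0,1]$ of length at most $1/2$. Proposition 4 shows that it is singular on all large grids for some exponents spread more widely in $(0,1)$.

**Example 4.** Condition (b) holds for the compact fourth-order scheme $a=\ell/(1-\ell/12)$, and for the spectral symbol $a=\theta^2$ on $[-\pi,\pi]$. It also holds for linear finite elements with consistent mass matrix, where $a=\ell/(1-\ell/6)$. Some second-order schemes therefore fail as well.

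## 4 Extensions and remarks

### 4.1 Nonoscillation of symmetric systems

Let $H$ be a constant real symmetric matrix. Suppose that every component of a nonzero solution of $y'=Hy$ vanishes somewhere in an interval of length $\tau$. Proposition 1, applied to $A=e^H$, gives

$$\tau\big(\lambda_{\max}(H)-\lambda_{\min}(H)\big)\geqslant8\log(1+\sqrt2),\qquad\text{hence}\qquad\tau\|H\|\geqslant4\log(1+\sqrt2)\approx3.525.$$

Both are equalities for $H=\log B$ and $\tau=2$, with $B$ given by (7). This is the optimal replacement for Nehari's constant $\pi/2$ within this class of systems.

### 4.2 The integral fractional Laplacian

The scheme of [8] restricts the powers of the lattice operator, which leads to the matrix $((\mathcal A^{\alpha_k})_{kj})_{k,j\in\Omega}$. The barrier applies to it too. Assume the hypotheses of Proposition 4, and let the finite set $\Omega$ contain the set $S$ of Lemma 3.

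With exponents $s_k$ on $S$ and $0$ elsewhere, the determinant is negative. It stays negative for nearby exponents in $(0,1)$. It is positive for the constant exponent $1/2$, so it vanishes somewhere on the segment joining them. Thus the unconditional solvability of [8, Theorem 3.2] does not extend to symbols of higher order satisfying (H).

### 4.3 Time-dependent equations

A real matrix with negative determinant has a negative real eigenvalue. By (2), the sign of the determinant is unchanged by the mesh scaling. In the situation of Proposition 4, for large $n$ and any $h>0$, the semi-discrete heat equation

$$u'=-(h^{-2}A_n)^{[\varepsilon+\beta]}u$$

therefore has exponentially growing solutions. This instability persists under small changes of the exponents, although the equation is dissipative for every constant exponent.

## 5 Conclusion

For SPD matrices, variable-exponent fractional linear systems are always uniquely solvable when $\kappa(A)^{\alpha_+-\alpha_-}<(1+\sqrt2)^8$, and the constant cannot be increased. In this range, an explicit iteration reduces them to constant-exponent MFLS. For discrete Laplacians satisfying (H), no scheme of order higher than two is solvable on all grids for all exponents in $(0,1)$.

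The singular exponents that we construct vary from node to node, and the proof gives no explicit bound on the size of the grid, which may be very large. Our results do not decide the solvability of high-order schemes for one fixed smooth exponent function under mesh refinement, and they do not cover nonsymmetric matrices $A$.
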